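\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Entropy of random symbolic sequences with prescribed correlation functions of bounded order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what the correlation functions of a stationary sequence over a finite alphabet say about its entropy. For every ergodic sequence of entropy $h$, every $k$ and every $t\in[0,h]$, we prove that there is an ergodic sequence of entropy exactly $t$ with the same letter frequencies and the same correlation functions of orders up to $k$, at all distances. If the given sequence is a high-order Markov chain with positive transition probabilities and $t>0$, the new one can be a chain of the same kind with longer memory. Boundedness of the order is essential. If the number of points allowed in an interval is at least two and tends to infinity with its length, however slowly, then some ergodic sequences of nearly maximal entropy are determined by the corresponding correlation functions.
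\end{abstract}

\maketitle

In Ref.~\cite{MU}, Melnik and Usatenko set out to estimate the entropy of a stationary ergodic symbolic sequence from its correlation functions. Their motive is that long words are too rare to be counted, whereas a correlation function of low order can be measured at very large distances. For a weakly correlated bilinear Markov chain they obtained the approximation
\begin{equation}\label{MU}
h\approx h_0-\frac{1}{2\ln 2}\Biggl[\sum_{r}\sum_{\alpha\beta}
\frac{C_{\beta\alpha}^2(r)}{p_\alpha p_\beta}
+\sum_{r_1<r_2}\sum_{\alpha\beta\gamma}
\frac{C^2_{\beta\gamma\alpha}(r_2,r_1)}{p_\alpha p_\beta p_\gamma}\Biggr],
\end{equation}
where $h_0$ is the entropy of independent letters with frequencies $p_\alpha$. It adds a third-order term to their earlier formula for additive chains~\cite{MU0}. One may hope that further orders, known at all distances, would eventually confine the entropy to a narrow range without any model.

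We prove that this never happens for an ergodic sequence of positive entropy. At each finite order the entropies compatible with its correlation functions fill an interval that starts at zero. We also show that the situation changes once the order may grow with the distance. The results are stated in Sec.~II and proved in Secs.~III--V. The appendices contain the combinatorial part of the main proof.

\section{Sequences and their entropy}

Let $\A$ be an alphabet of $m\geq2$ letters. A stationary sequence $(a_i)_{i\in\mathbb Z}$ is identified with its law $\mu$, a probability measure on $\A^{\mathbb Z}$ invariant under the shift $T$. A stationary semi-infinite sequence has a unique such extension. Logarithms are to base 2. The entropy of the word $a_1^L=a_1\ldots a_L$ is denoted by $H_L(\mu)$, and the entropy of the sequence is
\begin{equation}\label{h}
h(\mu)=\lim_{L\to\infty}\frac{H_L(\mu)}{L}=\inf_L\frac{H_L(\mu)}{L}.
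\end{equation}

We use three standard facts~\cite{Shields,Walters}. First, $h$ is upper semicontinuous under weak convergence. Second, $h(\mu)$ is the average of the entropies of the ergodic components of $\mu$. Third, for ergodic $\mu$ the Shannon--McMillan theorem says that $-L^{-1}\log\mu(a_1^L)\to h(\mu)$ in probability.

The first two facts also apply to laws invariant only under $T^\ell$, since $\ell$-words can be treated as letters. Entropy is then still counted per original letter. If $\sigma$ is ergodic for $T^\ell$, the average $\bar\sigma$ of its $\ell$ shifts is ergodic for $T$, and $h(\bar\sigma)=h(\sigma)$.

\section{Correlation functions and words}

Let $p_\alpha=\mu(a_0=\alpha)$. The symbolic correlation function of order $j$ is
\begin{equation}\label{C}
C_{\alpha_1\ldots\alpha_j}(i_1,\ldots,i_j)
=\E_\mu\prod_{q=1}^j\bigl[\delta(a_{i_q},\alpha_q)-p_{\alpha_q}\bigr].
\end{equation}
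It depends only on the differences of the sites. We write $\nu\sim_k\mu$ if two sequences have the same $p_\alpha$ and the same functions (\ref{C}) for all $j\le k$ and all sites. Expanding the product shows that this holds exactly when the word with gaps $(a_i)_{i\in F}$ has the same law under $\mu$ and $\nu$ for every set $F$ of at most $k$ sites. The diameter of $F$ is unrestricted.

A function has \emph{degree at most $k$} if it is a finite sum of functions that each depend on at most $k$ letters. Such functions have equal means when $\nu\sim_k\mu$.

Correlation functions can bound the entropy from above; see, for example, Ref.~\cite{Tamir}. The earlier results in the other direction that are closest to ours are of two kinds. The first concerns vanishing correlations. Flaminio~\cite{Fla} constructed mixing sequences of zero entropy in which any $k$ letters are independent. Baake and Grimm~\cite{BG} gave binary sequences of every entropy with the pair correlations of a fair coin. The second concerns finitely many constraints. On $n$ sites, the correlations of a fixed order can be reproduced with entropy $O(\log n)$~\cite{KM,Alb}, and the statistics of words of a fixed length can be reproduced by a mixture of periodic sequences~\cite{GKLS}. Our main result treats arbitrary correlations and meets all of the infinitely many constraints exactly.

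\medskip
\textbf{Theorem 1.} \emph{Let $\mu$ be a stationary ergodic sequence over a finite alphabet. For every $k\ge1$ and every $t\in[0,h(\mu)]$ there is a stationary ergodic sequence $\nu\sim_k\mu$ with $h(\nu)=t$.}
\medskip

No decay or weakness of correlations is assumed. In particular, an ergodic sequence that is determined by its correlation functions up to some finite order has zero entropy.

Restricting attention to Markov chains does not remove the ambiguity. Call a stationary Markov chain of finite order \emph{positive} if all its transition probabilities are positive, as is assumed in Ref.~\cite{MU}.

\medskip
\textbf{Theorem 2.} \emph{Let $\mu$ be a positive Markov chain of finite order. For every $k\ge1$ and every $t\in(0,h(\mu)]$ there is a positive Markov chain $\nu\sim_k\mu$ of finite order with $h(\nu)=t$.}
\medskip

Thus each positive bilinear chain shares all the data entering Eq.~(\ref{MU}) with positive chains of arbitrarily small entropy. This does not contradict the derivation of Eq.~(\ref{MU}), which assumes bilinear transition probabilities close to $p_\alpha$. It shows that this assumption cannot be confirmed from correlation functions of bounded order.

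Now let the order grow with the distance. Given a nondecreasing function $\kappa$, call a finite set $F\subset\mathbb Z$ \emph{$\kappa$-sparse} if, for each $r$, any $r$ consecutive sites contain at most $\kappa(r)$ points of $F$. Bounded $\kappa$ is covered by Theorem~1.

\medskip
\textbf{Theorem 3.} \emph{Let $\kappa\ge2$ be nondecreasing and unbounded, and let $\eta>0$. There is a stationary ergodic sequence $\mu$ over $\A$, with $h(\mu)>\log m-\eta$, such that any stationary sequence that has the same laws as $\mu$ on all $\kappa$-sparse sets is equal to $\mu$.}
\medskip

Hence, for $\kappa\geq2$, correlations on $\kappa$-sparse sets can certify the positive entropy of some ergodic sequence if and only if $\kappa$ is unbounded.

\section{Entropy of high-order Markov chains}

We begin with Theorem~2, which is elementary. A Markov chain can be cut into independent pieces, and the finite-dimensional argument of Refs.~\cite{KM,Alb} applies to each piece.

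Let $\mu$ have order $N$. Take distinct letters $\alpha,\beta$ and the word $w=\alpha\ldots\alpha\beta$ of length $g\ge\max(N,2)$. Two occurrences of $w$ cannot overlap. Cut the sequence after each occurrence and call the pieces \emph{cycles}. The possible cycles are the words that end in $w$ and contain it once. In any concatenation of cycles, $w$ occurs only at their ends.

Since $g\ge N$, the cycles following a cut are independent of each other and of the past. Their common law $\pi$ is positive on every possible cycle, and their mean length $\Lambda$ satisfies $g\le\Lambda<\infty$.

Let $\pi_r$ be $\pi$ conditioned on length $r$. Its laws on sets of at most $k$ sites are specified by the means of $(mr)^k$ indicator functions. By Carath\'eodory's theorem, some law $\pi_r'$ on at most $(mr)^k+1$ cycles of length $r$ has the same means. Define $\pi'$ by keeping the length distribution of $\pi$ and replacing $\pi_r$ by $\pi'_r$ for $r\le K$. Choose $K$ so that $\log m\sum_{r>K}r\,\pi(\text{length}=r)\le1$. A positive integer variable of mean $\Lambda$ has entropy at most $\log(e\Lambda)$. Together with Jensen's inequality this gives
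\begin{equation}\label{cycle}
H(\pi')\le\log(e\Lambda)+k\log(m\Lambda)+2 .
\end{equation}

For $0\le u\le1$ put $\pi^u=(1-u)\pi'+u\pi$. Construct a stationary sequence $\mu^u$ by keeping the cuts of $\mu$ and filling the intervals between them independently, each according to $\pi^u$ conditioned on its length. Given the cuts, the law on any $k$ sites is a product of laws that do not depend on $u$. Therefore $\mu^u\sim_k\mu^1=\mu$.

The cuts can be read from the sequence. By Abramov's formula~\cite{Abr}, the entropy is the entropy per cycle divided by the mean length, $h(\mu^u)=H(\pi^u)/\Lambda$. This is continuous in $u$, because only finitely many probabilities vary. For large $g$, Eq.~(\ref{cycle}) gives $h(\mu^0)<t$. So $h(\mu^u)=t$ for some $u\in(0,1]$.

It remains to check the Markov property. Let $v$ be the possibly empty word written since the last cut. Given the whole past, the next letter is $a$ with probability
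\[
\frac{\pi^u(\text{the cycle begins with }va)}{\pi^u(\text{the cycle begins with }v)} ,
\]
which is positive because $\pi^u\ge u\pi$. If $|v|\ge K$, only cycles longer than $K$ enter this ratio, and it equals the transition probability of $\mu$. The last $K+g$ letters show whether $|v|<K$, and in that case they determine $v$. Hence $\mu^u$ is a positive chain of order at most $K+g$. This proves Theorem~2.

\section{Entropy of ergodic sequences}

A general ergodic sequence has no independent pieces. Even at positive entropy, each finite block may be determined by the letters outside it~\cite{OW}, so there may be no block that can be refilled. We therefore change almost all blocks at once, and obtain exact equality of the correlation functions by convex duality.

Fix $k$ and put
\begin{equation}\label{const}
s=2k+1,\qquad \gamma=2^{-s-1},\qquad c_k=\gamma/s .
\end{equation}

\textbf{Proposition.} \emph{Let $\mu$ be ergodic with entropy $h>0$, and let $(1-c_k)h\le t\le h$. There are ergodic sequences $\nu\sim_k\mu$ with entropy arbitrarily close to $t$.}
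\medskip

The proof rests on the following inequality, established in Appendix~B. A word of length $n=R\ell$ is divided into $R$ consecutive \emph{frames} of length $\ell$.

\medskip
\textbf{Lemma 1.} \emph{Under the assumptions of the Proposition, let $\eps>0$ be sufficiently small and put $\lambda=\eps^{-1/4}$. There are an integer $\ell\ge3/\eps$ and a nonempty set $B\subset\A^\ell$, with $\log|B|\le1+(t+\eps)\ell$, that have the following property. Let $b(x)$ be the number of frames of $x$ outside $B$. For all sufficiently large multiples $n$ of $\ell$, every function $U$ of degree at most $2k$ on $\A^n$ satisfies}
\begin{equation}\label{main}
\log\sum_{x\in\A^n}2^{U(x)-\lambda\ell b(x)}\;\ge\;\E_\mu U+(t-4\eps^{1/4})\,n .
\end{equation}

\textbf{Proof of the Proposition.} For a law $q$ on $\A^n$ and a function $U$ of degree at most $2k$, consider
\[
H(q)-\lambda\ell\,\E_qb+\E_qU-\E_\mu U .
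\]
This is continuous and concave in $q$, which ranges over a compact simplex, and it is affine in $U$. By the minimax theorem~\cite{Sion}, the maximum over $q$ and the infimum over $U$ can be interchanged. For fixed $U$, the maximum is the left side of Eq.~(\ref{main}) minus $\E_\mu U$. For fixed $q$, the infimum is $-\infty$ unless $q$ agrees with $\mu$ on all sets of at most $2k$ sites. Hence some law $q_n$ has this agreement and satisfies
\begin{equation}\label{qn}
H(q_n)-\lambda\ell\,\E_{q_n}b\ge(t-4\eps^{1/4})\,n .
\end{equation}

Concatenate independent words of law $q_n$, and shift the result by a uniformly chosen element of $\{0,\ell,\ldots,n-\ell\}$. The resulting law is invariant under $T^\ell$ and has entropy $H(q_n)/n$. It gives probability $\ell\,\E_{q_n}b/n$ to the event $a_1^\ell\notin B$. Let $\xi$ be a weak limit point of these laws as $n\to\infty$.

A fixed finite set of sites lies inside a single word with probability tending to one. So $\xi$ agrees with $\mu$ on every set of at most $2k$ sites. Write $\varphi(\xi)=\xi(a_1^\ell\notin B)$. Upper semicontinuity and Eq.~(\ref{qn}) give
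\begin{equation}\label{xi}
h(\xi)-\lambda\varphi(\xi)\ge t-4\eps^{1/4}.
\end{equation}

Next decompose $\xi$ into $T^\ell$-ergodic components $\sigma$. Let $f$ be the indicator of a pattern on at most $k$ sites, and let $f_r=r^{-1}\sum_{i<r}f\circ T^i$. The function $(f_r-\E_\mu f)^2$ has degree at most $2k$, so
\[
\E_\xi(f_r-\E_\mu f)^2=\E_\mu(f_r-\E_\mu f)^2\longrightarrow0
\]
by the ergodicity of $\mu$. On the other hand, the ergodic theorem gives $f_r\to\E_{\bar\sigma}f$ almost surely under $\sigma$. There are countably many $f$, so $\bar\sigma\sim_k\mu$ for almost every component.

Both $h(\xi)$ and $\varphi(\xi)$ are averages over the components. We can therefore pick a component $\sigma$ that satisfies Eq.~(\ref{xi}) and has $\bar\sigma\sim_k\mu$. Describing a frame by first saying whether it belongs to $B$, we get
\[
h(\sigma)\le\frac{1+\log|B|}{\ell}+\varphi(\sigma)\log m\le t+2\eps+\varphi(\sigma)\log m .
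\]
For small $\eps$ we have $\lambda\ge2\log m$, and comparison with Eq.~(\ref{xi}) yields $\varphi(\sigma)\log m\le6\eps^{1/4}$. Consequently $|h(\bar\sigma)-t|\le8\eps^{1/4}$, which proves the Proposition.

\medskip
\textbf{Proof of Theorem 1.} Let $\mathcal H$ be the closure of the set of entropies of ergodic sequences $\nu\sim_k\mu$. The Proposition applies to each such $\nu$ of positive entropy, with the same $c_k$. So $y\in\mathcal H$ implies $[(1-c_k)y,y]\subset\mathcal H$. Iterating from $y=h(\mu)$, we obtain
\begin{equation}\label{dense}
[0,h(\mu)]\subset\mathcal H
\end{equation}
for every ergodic $\mu$ and every $k$.

The case $t=h(\mu)$ is trivial, so let $t<h(\mu)$. Put $\mu_0=\mu$ and $k_0=k$. Suppose that $k_{j-1}$ and an ergodic $\mu_{j-1}$ of entropy greater than $t$ have been chosen. By Eq.~(\ref{dense}) there is an ergodic $\mu_j\sim_{k_{j-1}}\mu_{j-1}$ with $t<h(\mu_j)<t+1/j$. Choose $k_j>k_{j-1}$ so large that
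\begin{equation}\label{lock}
t<H_{k_j}(\mu_j)/k_j<t+1/j ,
\end{equation}
and so that the frequency in $a_1^{k_j}$ of each word of length at most $j$ has variance less than $1/j$ under $\mu_j$.

All later sequences agree with $\mu_j$ on sets of at most $k_j$ sites. Therefore the $\mu_j$ converge to a stationary $\nu$, and $\nu\sim_{k_j}\mu_j$ for every $j$. In particular $\nu\sim_k\mu$. Equations (\ref{h}) and (\ref{lock}) give $h(\nu)=t$. Under $\nu$ the frequency of any word converges in mean square, and by the choice of $k_j$ its limit has variance zero. Hence $\nu$ is ergodic, and Theorem~1 is proved.

\medskip
\textbf{Ground states.} Consider a translation-invariant interaction $(\Phi_F)$ on $\A^{\mathbb Z}$, of any range, with $\sum_{F\ni0}\max|\Phi_F|<\infty$ and $\Phi_F=0$ for $|F|>k$. The energy per site $\sum_{F\ni0}\E_\mu\Phi_F/|F|$ is continuous and affine in $\mu$, so it has an ergodic minimizer. It takes equal values on $\mu$ and $\nu$ when $\nu\sim_k\mu$. By Theorem~1, every such interaction has an ergodic ground state of zero entropy. In particular, a unique stationary ground state has zero entropy.

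\section{Correlation functions of growing order}

To prove Theorem~3 we use an interleaved version of Grillenberger's construction~\cite{Gri}, in which each word lists all words of the previous level. The point to be shown is that this property can be checked by reading at most two letters of each listed word at a time.

\textbf{The sequence.} We define sets $W_n$ of $N_n$ words of length $L_n$, starting from $W_0=\A^{L_0}$. Given $W_n$, choose $D_n\ge2$ with $\kappa((D_n-1)L_n)\ge2N_n$. Let $W_{n+1}$ consist of the concatenations $y_0y_1\ldots y_{N_nD_n-1}$ of blocks of length $L_n$ such that, for each $c=0,\ldots,D_n-1$, the blocks
\begin{equation}\label{class}
y_c,\;y_{c+D_n},\;\ldots,\;y_{c+(N_n-1)D_n}
\end{equation}
list $W_n$ in some order. Then $L_{n+1}=L_nN_nD_n$ and $N_{n+1}=(N_n!)^{D_n}$. The inequality $N!\ge(N/e)^N$ gives $L_{n+1}^{-1}\log N_{n+1}\ge L_n^{-1}(\log N_n-\log e)$. Hence, for all $n$,
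\begin{equation}\label{top}
\frac{\log N_n}{L_n}\ge\log m-\frac{2\log e}{L_0}.
\end{equation}

Let $X_n$ be the set of two-sided concatenations of words of $W_n$, with arbitrary phase. These sets are nonempty, compact, shift-invariant and decreasing. Put $X=\bigcap_nX_n$.

A sequence in $X_{n+1}$ uses all words of $W_n$ equally often. So the upper and lower frequencies of a word $w$ in it are within $|w|/L_n$ of a number that depends only on $w$ and $n$. It follows that $X$ carries exactly one stationary law $\mu$, which is then ergodic. By the variational principle~\cite{Walters}, $h(\mu)$ equals the exponential growth rate of the number of words occurring in $X$. Every word of $W_n$ occurs, so Eq.~(\ref{top}) gives $h(\mu)>\log m-\eta$ for large $L_0$.

\textbf{The test.} Fix $n$ and write $N=N_n$, $D=D_n$, $L=L_{n+1}$. Regard the letters as digits, and let $[w]$ be the integer with base-$m$ expansion $w$. This function is injective on $\A^{L_n}$ and has degree one. We use the familiar device of comparing two multisets through the polynomials that have them as roots. For $y\in\A^L$ put
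\begin{equation}\label{Q}
Q(y)=\sum_{c=0}^{D-1}\sum_{z=1}^{N}\Biggl(\prod_{j=0}^{N-1}\bigl(z-[y_{c+jD}]\bigr)-\prod_{w\in W_n}\bigl(z-[w]\bigr)\Biggr)^2 .
\end{equation}
Monic polynomials of degree $N$ that agree at $N$ points are equal. Thus $Q\ge0$, with equality exactly on $W_{n+1}$. On expansion, $Q$ is a sum of terms that each involve a single class (\ref{class}) and at most two letters in each of its blocks.

Write $Q_i=Q(a_{i+1}\ldots a_{i+L})$, and choose $r$ with $\kappa(r)\ge2NL$. Let $i_1<\ldots<i_L$ represent all residues modulo $L$ and have consecutive differences greater than $L+r$. The product
\begin{equation}\label{prod}
Q_{i_1}Q_{i_2}\cdots Q_{i_L}
\end{equation}
vanishes on $X$, because one of its factors has the correct phase.

Each term in the expansion of this product depends on a $\kappa$-sparse set. To see this, consider the points of that set lying in some interval. If they belong to one block, there are at most two. If they belong to several blocks of one factor, there are at most $2N$, and the interval is longer than $(D-1)L_n$. If they belong to several factors, there are at most $2NL$, and the interval is longer than $r$.

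\textbf{Uniqueness.} Let a stationary $\nu$ agree with $\mu$ on all $\kappa$-sparse sets. The countably many products (\ref{prod}) are nonnegative and have $\nu$-mean zero, so almost surely they all vanish. Then there is a residue class modulo $L$ in which $Q_i=0$ for all large $i$. Otherwise we could choose $i_1,i_2,\ldots,i_L$ successively so that every factor is positive.

For a fixed residue class, the event that $Q_i=0$ for all $i\ge jL$ in this class increases with $j\in\mathbb Z$. By stationarity its probability does not depend on $j$. Hence, almost surely, $Q_i=0$ on an entire residue class, which means that $\nu(X_{n+1})=1$. This holds for every $n$, so $\nu(X)=1$ and $\nu=\mu$. Theorem~3 is proved.

\appendix

\section{}

This appendix gives two combinatorial lemmas. They use box norms, whose underlying Cauchy--Schwarz argument goes back at least to the work of Babai, Nisan and Szegedy on multiparty communication~\cite{BNS}.

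Let $V$ be a finite set and let $u,v$ be independent uniform points of $V^s$. For $I\subset\{1,\ldots,s\}$, let $u^I$ be $u$ with its coordinates in $I$ replaced by those of $v$. The \emph{box norm} of a real function $f$ on $V^s$ is defined by $\|f\|^{2^s}=\E\prod_If(u^I)$. It satisfies the triangle inequality and the Gowers--Cauchy--Schwarz inequality (see Appendix~B of Ref.~\cite{GT}),
\begin{equation}\label{GCS}
\Bigl|\E\prod_If_I(u^I)\Bigr|\le\prod_I\|f_I\| .
\end{equation}
In particular, $|\E f|\le\|f\|$. Recall that $\gamma=2^{-s-1}$.

\medskip
\textbf{Lemma 2.} \emph{Let $\Omega$ be a finite set and let $|\Omega|^{-\gamma}\le\rho\le1$. There is a set $B\subset\Omega^s$ with $\|\rho^{-1}1_B-1\|\le2|\Omega|^{-\gamma}$.}

\textbf{Proof.} Put each point into $B$ independently with probability $\rho$, and let $f=\rho^{-1}1_B-1$. If $u$ and $v$ differ in every coordinate, the points $u^I$ are distinct, and $\prod_If(u^I)$ has mean zero over $B$. The remaining pairs have probability at most $s/|\Omega|$, and $|f|\le1/\rho$. So the mean of $\|f\|^{2^s}$ is at most $s|\Omega|^{-1}\rho^{-2^s}\le s|\Omega|^{-1/2}$. Some $B$ satisfies this bound, and taking the root of order $2^s$ proves the lemma.

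\medskip
Now consider arrays with $J$ rows, $s$ columns and entries in $\Omega$. Each row is a point of $\Omega^s$. The whole array, viewed as a list of columns, is a point of $V^s$ with $V=\Omega^J$. Call an array $u$ a \emph{completion} of a set $Z$ of arrays if there is an array $v$ such that $u^I\in Z$ for every nonempty $I$. The array $u$ itself need not belong to $Z$. The density of a set of arrays is its uniform probability.

\medskip
\textbf{Lemma 3.} \emph{Let $0<\rho\le1$, $B\subset\Omega^s$ and $\|\rho^{-1}1_B-1\|\le\tau\le1$. Let $Z$ have density $\zeta$, and suppose that, for some $\theta\in(0,1)$,}
\begin{equation}\label{cond}
\zeta^{2^s}\ge2\cdot4^J\tau^{\theta J}.
\end{equation}
\emph{Then the completions of $Z$ with at most $\theta J$ rows outside $B$ have density at least $2^{-J-1}\zeta^{2^s}\rho^J$.}

\textbf{Proof.} Put $\chi(u,v)=\prod_{I\ne\emptyset}1_Z(u^I)$. Then $\E\chi\ge\|1_Z\|^{2^s}\ge\zeta^{2^s}$. Let $Y_j(u)$ be the value of $\rho^{-1}1_B$ on row $j$ of $u$. Expanding $1=\prod_j[(1-Y_j)+Y_j]$ gives
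\[
\E\chi=\sum_{S\subset\{1,\ldots,J\}}\E[\chi F_S],\qquad
F_S=\prod_{j\in S}(1-Y_j)\prod_{j\notin S}Y_j .
\]

The rows are independent, so the box norm of $F_S$ on $V^s$ is the product of the box norms of its factors on $\Omega^s$. This gives $\|F_S\|\le\tau^{|S|}2^J$. By Eq.~(\ref{GCS}), $|\E[\chi F_S]|\le\|F_S\|$. The terms with $|S|>\theta J$ therefore contribute at most $4^J\tau^{\theta J}\le\zeta^{2^s}/2$.

If $|S|\le\theta J$, then $\chi F_S$ vanishes unless $u$ is a completion with at most $\theta J$ rows outside $B$. Also $|F_S|\le\rho^{-J}$. If such completions have density $d$, these terms contribute at most $2^J\rho^{-J}d$. Thus $2^J\rho^{-J}d\ge\zeta^{2^s}/2$, as claimed.

\section{}

This appendix proves Lemma~1. The idea is that a function of degree less than $s$ which is nearly constant on a set of arrays stays nearly constant on its completions. Below, $C$ denotes constants that depend only on $k$ and $m$. How small $\eps$ must be depends only on $k$, $m$ and $h$. How large $n$ must be does not depend on $U$.

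\textbf{Choice of $B$.} By the Shannon--McMillan theorem, for every large $L$ there is a set $\Omega\subset\A^L$ with
\begin{equation}\label{Om}
\mu(\Omega)\ge1-\eps^2,\qquad 2^{hL}\le|\Omega|\le2^{(h+\eps)L}.
\end{equation}
Indeed, take the words of probability at least $2^{-(h+\eps)L}$, and add arbitrary words if the lower bound requires it. Fix such an $L\ge1/\eps$ for which $\tau=2^{1-\gamma hL}<1$. Put
\[
\ell=sL,\qquad\rho=2^{-(h-t)\ell}.
\]
Since $0\le h-t\le\gamma h/s$, we have $|\Omega|^{-\gamma}\le\rho\le1$. Lemma~2 provides $B\subset\Omega^s\subset\A^\ell$ with $\|\rho^{-1}1_B-1\|\le\tau$. By Eq.~(\ref{Om}),
\begin{equation}\label{size}
2^{t\ell}\le\rho|\Omega|^s\le2^{(t+\eps)\ell}.
\end{equation}
The inequality $|\E f|\le\|f\|$ gives $0<|B|\le2\rho|\Omega|^s$. So $B$ has the size required in Lemma~1.

\textbf{Reduction to typical words.} Let $n=R\ell$, and note that $R\le\eps n$. Adding a constant to $U$, we may assume that
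\begin{equation}\label{norm}
\sum_x2^{U(x)-\lambda\ell b(x)}=1 .
\end{equation}
Then $U\le\lambda n$ everywhere. We must show that $\E_\mu U\le-(t-4\eps^{1/4})n$.

Call a frame \emph{exceptional} if it is not in $\Omega^s$. Let $\mathcal T$ be the set of words $x\in\A^n$ that have at most $\eps R$ exceptional frames and satisfy $\mu(x)\le2^{-(h-\eps)n}$. The mean number of exceptional frames is at most $s\eps^2R$. Markov's inequality and the Shannon--McMillan theorem give $\mu(\mathcal T)\ge1-(s+1)\eps$ for large $n$.

Put $t'=t-3\eps^{1/4}$, which is positive for small $\eps$, and let
\[
G=\{x\in\mathcal T:\ U(x)\ge-t'n\}.
\]
It suffices to prove that $\mu(G)<\eps$, because then
\[
\E_\mu U\le-t'n+(s+2)\eps(\lambda+t')n\le-(t-4\eps^{1/4})n
\]
for small $\eps$.

\textbf{A large level set.} Suppose that $\mu(G)\ge\eps$. Then $|G|\ge\eps2^{(h-\eps)n}$. Classify the words of $G$ by the integer part of $U$ and by the positions and contents of their exceptional frames. There are at most $[(\lambda+t')n+2]\,2^Rm^{\eps n}$ classes. For large $n$, some class $Z$ therefore has $|Z|\ge2^{(h-C\eps)n}$. On this class
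\begin{equation}\label{level}
z\le U<z+1,\qquad z\ge-t'n-1 ,
\end{equation}
for some integer $z$.

The exceptional frames are the same for all words of $Z$, and we keep them fixed from now on. Write the other $J$ frames as the rows of an array, each row consisting of $s$ words of $\Omega$. Here $(1-\eps)R\le J\le R$. Conversely, every such array defines a word of length $n$ when the fixed frames are put back. By Eq.~(\ref{Om}), the density of $Z$ among the arrays satisfies $\zeta\ge2^{-C\eps n}$.

Take $\theta=\sqrt\eps$. Since $LJ\ge n/(2s)$,
\[
\log\bigl(2\cdot4^J\tau^{\theta J}\bigr)\le1+3\eps n-\frac{\gamma h\sqrt\eps}{2s}\,n .
\]
On the other hand, $\log\zeta^{2^s}\ge-C\eps n$. So condition (\ref{cond}) holds for small $\eps$ and large $n$. By Lemma~3 and Eq.~(\ref{size}), the number of completions of $Z$ with at most $\theta J$ rows outside $B$ is at least
\begin{equation}\label{count}
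2^{-J-1}\zeta^{2^s}\bigl(\rho|\Omega|^s\bigr)^J\ge2^{(t-C\eps)n}.
\end{equation}

\textbf{The value of $U$ on a completion.} A function of at most $2k=s-1$ letters does not depend on at least one of the $s$ columns. In its alternating sum over $I$, the terms that differ only in that column cancel. By linearity,
\[
\sum_{I\subset\{1,\ldots,s\}}(-1)^{|I|}\bigl[U(u^I)-z\bigr]=0
\]
for all arrays $u$ and $v$. If $u$ is a completion of $Z$, choose $v$ as in the definition. By Eq.~(\ref{level}), each term with $I\ne\emptyset$ has modulus less than one. Hence
\[
U(u)\ge z-(2^s-1)\ge-t'n-2^s .
\]

Each completion counted in Eq.~(\ref{count}) has $b(u)\le(\theta+\eps)R\le2\sqrt\eps R$, so that $\lambda\ell b(u)\le2\eps^{1/4}n$. The contribution of these words to the sum (\ref{norm}) is thus at least
\[
2^{(t-C\eps)n-t'n-2^s-2\eps^{1/4}n}=2^{(\eps^{1/4}-C\eps)n-2^s}.
\]
For small $\eps$ and large $n$ this exceeds one, a contradiction. Therefore $\mu(G)<\eps$, and Lemma~1 follows.

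\end{document}
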